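\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bp}{\mathbf p}
\newcommand{\bmm}{\mathbf m}

\title{\textbf{Optimal cohort staircase designs\\ with any number of sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A staircase trial observes each cluster for only a few periods on either side of its switch to the intervention. Pain and Singh (2026) found the optimal allocation of clusters for balanced staircases with three or four sequences. They also showed that the Min--Min Design (MMD), which optimises allocation and cluster sizes together, is symmetric if it exists and is unique. We treat any number $S$ of sequences. We give an equivalence theorem for the MMD. When the cluster-level covariance is nonsingular, we prove that an MMD exists and that its cluster sizes are unique. The whole design is unique for every basic staircase and, under block-exchangeable correlation, whenever $S$ does not exceed the window length. Examples show that existence and symmetry can fail in general. For the basic staircase we obtain the exact optimal allocation for every $S$. Finally, for every window and every covariance matrix, allocating equal-sized clusters in proportion to $\sin^2\{\pi s/(S+1)\}$ has efficiency $1-O(S^{-3})$. Equal allocation loses at least a constant multiple of $S^{-1}$.
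\end{abstract}

\section{Introduction}

In a stepped-wedge cluster randomised trial, clusters move from control to intervention at staggered times and are measured in every period. Equal allocation to the sequences of such a trial is generally not the most precise choice. Under exchangeable correlation the best allocation is known for any number of sequences, for both cross-sectional sampling (Lawrie et al., 2015) and cohorts (Li et al., 2018).

Measuring every cluster throughout can be expensive. The staircase design (SCD) of Grantham et al.\ (2024) keeps only $R_0$ periods before each switch and $R_1$ periods after it. Different sequences then cover different periods, which makes the allocation problem harder. For the related problem in which the observation pattern is also free, Hooper and Girling (2026) solved the two-period case and conjectured the form of the general solution.

The closest work to ours is Pain and Singh (2026). For fixed cluster sizes they proved convexity of the variance and an equivalence theorem. For $R_0=R_1$, equal sizes and block-exchangeable correlation, they solved the cases $S=3$ and $S=4$. They also introduced the \emph{Min--Min Design} (MMD), in which cluster sizes vary between sequences subject to a fixed number of participants, and proved that a unique MMD is symmetric. They left open its existence and uniqueness, as well as analytical results for more sequences, unbalanced windows and other correlation structures.

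We address these questions with four results. Theorem~\ref{th:eq} characterises the MMD and shows that varying cluster sizes within a sequence brings no further gain. Theorem~\ref{th:ex} proves existence, and symmetry of the optimal sizes without a uniqueness assumption. It also proves uniqueness for a class containing every layout that Pain and Singh solved analytically. Theorem~\ref{th:basic} solves the basic SCD for all $S$. Theorem~\ref{th:sine} gives the optimal variance up to $O(S^{-3})$ for every window and covariance, and one allocation that attains it in all cases.

Several of our tools are classical. Optimising the design for a fixed linear estimator goes back to Elfving (1952); see Sagnol (2011) for vector responses and Watson et al.\ (2023) for cluster trials. Theorem~\ref{th:eq} follows the usual pattern of equivalence theorems under a linear constraint (Cook and Fedorov, 1995). The sine-squared density is known to minimise Fisher information on an interval (Huber, 1974; Bickel, 1981), and our identification of the limiting allocation uses Huber's variational description of that information.

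\section{Model}

We use the cohort model of Pain and Singh (2026). Let $R_0,R_1\ge1$, $n=R_0+R_1$, $S\ge2$ and $T=S+n-1$. Sequence $s$ is observed in the periods $I_s=\{s,\dots,s+n-1\}$, with treatment vector $X=(0,\dots,0,1,\dots,1)^\top$ having $R_0$ zeros. Write $X_{st}$ for its treatment indicator in period $t$, and put $Z_sx=(x_s,\dots,x_{s+n-1})^\top$ for $x\in\mathbb R^T$. The SCD is \emph{balanced} if $R_0=R_1$ and \emph{basic} if $R_0=R_1=1$.

Clusters are independent. The period means of a cluster of size $m$ in sequence $s$ have expectation $Z_s\beta+X\theta$ and covariance
\begin{equation}\label{V}
V(m)=B+W/m,\qquad B=\sigma_\delta^2\one\one^\top+\sigma_C^2(r_{tt'}),\qquad W=\sigma_u^2\one\one^\top+\sigma_\epsilon^2I .
\end{equation}
Here $\beta$ contains the period effects, $\theta$ is the treatment effect, and $(r_{tt'})$ is an $n\times n$ correlation matrix with nonnegative entries. The four variances belong to the cluster, cluster-period, subject and error terms, with $\sigma_\delta^2,\sigma_\epsilon^2>0$. Thus $B\succeq0$ and $W\succ0$.

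The structure is \emph{block-exchangeable} if $r_{tt'}=r$ for $t\ne t'$, and \emph{AR(1)} if $r_{tt'}=r^{|t-t'|}$. In both cases $B\succ0$ exactly when $\sigma_C^2>0$ and $r<1$. Both structures are \emph{persymmetric}, meaning that $JV(m)J=V(m)$ for all $m$, where $J$ reverses coordinates.

Suppose a proportion $p_s$ of the $K$ clusters is assigned to sequence $s$, each with size $m_s$. The generalised least squares estimator has $\Var(\hat\theta)=1/(Kf)$, where
\begin{equation}\label{f}
f=f(\bp,\bmm)=\min_{x\in\mathbb R^T}\sum_sp_s\delta_s(x,m_s),\qquad
\delta_s(x,m)=(X-Z_sx)^\top V(m)^{-1}(X-Z_sx).
\end{equation}
We call $f$ the \emph{information} and a minimiser $x$ a \emph{fit}. Fits are the solutions of
\begin{equation}\label{normal}
\sum_sp_sZ_s^\top g_s=0,\qquad g_s=V(m_s)^{-1}(X-Z_sx).
\end{equation}
A design is \emph{covering} if every period is observed by a sequence with $p_s>0$. Its fit is then unique.

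\section{Optimal Design}

Fix the mean cluster size $\bar m$, and treat proportions and sizes as real numbers. A \emph{design} has $p_s\ge0$, $\sum p_s=1$ and $\sum p_sm_s=\bar m$, with $m_s>0$ specified only where $p_s>0$. An MMD maximises $f$ over all designs. An equal-size optimal design (EOD) maximises it subject to $m_s=\bar m$.

Pain and Singh define the MMD on the subset $\Omega_{\bar m}$ where every $p_s$ is positive. An optimum over $\Omega_{\bar m}$ is also an MMD in our sense (Section~\ref{s:eq}). To allow unequal sizes within a sequence, we define a \emph{mixed design} as a finitely supported probability distribution $\xi$ of pairs $(s,m)$ with mean size $\bar m$. Its information is $f(\xi)=\min_x\int\delta_s(x,m)\,d\xi$.

\begin{theorem}[Equivalence theorem for the MMD]\label{th:eq}
For a covering design with fit $x$ and information $f$, the following are equivalent.
\begin{enumerate}
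\item[(a)] It is an MMD.
\item[(b)] It is optimal among all mixed designs.
\item[(c)] There is a $\lambda$ such that $\delta_s(x,m)\le f+\lambda(m-\bar m)$ for all $s$ and all $m>0$.
\end{enumerate}
If every $p_s$ is positive, they are also equivalent to:
\begin{enumerate}
\item[(d)] Neither $g_s^\top Bg_s$ nor $g_s^\top Wg_s/m_s^2$ depends on $s$.
\end{enumerate}
\end{theorem}

\noindent Condition (d) says that one more cluster, or one more participant, is worth the same in every sequence. It certifies global optimality without a multi-start search.

\begin{theorem}[Existence, symmetry and uniqueness]\label{th:ex}
Let $B\succ0$, and let $S,R_0,R_1$ be arbitrary.
\begin{enumerate}
\item[(i)] An MMD exists, every MMD is covering, and the minimum variance decreases strictly with $S$. Any two MMDs have the same cluster size in every sequence that both use.
\item[(ii)] If the SCD is balanced and the covariance is persymmetric, a symmetric MMD exists. Moreover, every MMD has $m_s=m_{S+1-s}$ whenever it uses both sequences.
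\item[(iii)] The MMD is unique if the SCD is basic, in which case it lies in $\Omega_{\bar m}$. It is also unique if the covariance is block-exchangeable and $S\le R_0+R_1$. In either case, if $R_0=R_1$, both $\bp$ and $\bmm$ are symmetric.
\end{enumerate}
The same statements hold for the EOD, without the assumption $B\succ0$.
\end{theorem}

\noindent The next result shows two limits to any such theorem.

\begin{proposition}\label{pr:sharp}
(a) For $S=4$ and $R_0=R_1=2$ there is a persymmetric model \eqref{V} with $B\succ0$ that has an MMD in $\Omega_{\bar m}$ with $p_2\ne p_3$.

(b) If $B$ is a multiple of $\one\one^\top$, the SCD is balanced and $S$ is odd, then the variance has no minimiser in $\Omega_{\bar m}$.
\end{proposition}

\noindent Part (b) includes the familiar model with no cluster-period effect.

\subsection{Exact optimal allocations for the basic design}

For block-exchangeable $V(\bar m)$, write $v$ for the diagonal entry and $v\psi$ for the off-diagonal entry. Then $\psi=\cos\gamma$ with $0<\gamma<\pi/2$. A basic SCD always has this structure.

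\begin{theorem}[Basic SCD with any number of sequences]\label{th:basic}
For $2\sin(\gamma/2)\le\ell\le2$, define
\begin{equation}\label{rec}
\phi_1=0,\qquad \phi_{s+1}=\arccos\bigl(\max\{\cos\phi_s-\ell,\,-1\}\bigr)-\gamma .
\end{equation}
The function $1+\cos\phi_{S-1}(\ell)-\ell$ is strictly decreasing and has exactly one zero $\ell_S$. With the angles evaluated at $\ell_S$, the unique EOD of the basic SCD satisfies
\begin{equation}\label{popt}
p_s^*\ \propto\ \prod_{j=1}^{s-1}\frac{\sin(\phi_j+\gamma)}{\sin\phi_{j+1}},\qquad \Var(\hat\theta)=\frac{v\,\ell_S^2}{K}.
\end{equation}
For $S\ge3$, we have $p_2^*\ge p_1^*$ if and only if $\ell_S\le2(1-\psi^2)$.
\end{theorem}

\noindent A single bisection therefore solves the problem for any $S$. Put $\kappa=\sin(\gamma/2)=\sqrt{(1-\psi)/2}$. For $S=3$ the theorem gives $\ell_3=1+\kappa$ and the ratios $1:2\kappa:1$, in agreement with Pain and Singh. Its last sentence extends their thresholds $\psi\le1/2$ for $S=3$ and $\psi\le(\sqrt5-1)/2$ for $S=4$. For $S=5$, with $Q=\sqrt{(1+\kappa)(3+5\kappa)}$, it gives
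\begin{equation}\label{five}
p_1^*:p_2^*:p_3^*=(Q-\kappa):4\kappa(1+\kappa):2\kappa(Q+\kappa),\qquad
\ell_5=\frac12\Bigl(1+\kappa+\frac{\kappa Q}{1+\kappa}\Bigr).
\end{equation}

When sizes are also optimised, their pattern is decided by the cluster-level autocorrelation $\psi_B=B_{12}/B_{11}$ and the subject-level autocorrelation $\psi_W=W_{12}/W_{11}$.

\begin{proposition}\label{pr:sizes}
In the MMD of a basic SCD with $B\succ0$, the sizes $m_1,\dots,m_{\lceil S/2\rceil}$ increase strictly if $\psi_B>\psi_W$, decrease strictly if $\psi_B<\psi_W$, and all equal $\bar m$ if $\psi_B=\psi_W$.
\end{proposition}

\subsection{General windows and correlation structures}

Now fix any window, and let $V=V(\bar m)$. Define
\[
k=\one^\top V^{-1}\one,\qquad \mu=\one^\top V^{-1}X/k,\qquad e=X-\mu\one,\qquad q=(q_0,\dots,q_{n-1})^\top=V^{-1}e,
\]
\[
f_\infty=e^\top q>0,\qquad M=\sum_jjq_j,\qquad p_s^\circ=\frac{2}{S+1}\sin^2\frac{\pi s}{S+1}.
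\]

\begin{theorem}[Sine-squared law]\label{th:sine}
Let $S\to\infty$ with the window, $\bar m$ and the covariance parameters fixed.
\begin{enumerate}
\item[(i)] For every $V\succ0$, both the EOD and the equal-size design $\bp^\circ$ have information
\begin{equation}\label{exp}
f_\infty-\frac{4\pi^2M^2}{kS^2}+O(S^{-3}).
\end{equation}
Equal allocation with equal sizes has information at most $f_\infty-c/S$, for some $c>0$.
\item[(ii)] Suppose $B\succ0$, and that either the covariance is block-exchangeable or the SCD is balanced with persymmetric covariance. Then the MMD also has information \eqref{exp}.
\item[(iii)] If $M\ne0$, any sequence of EODs satisfies $\sum_{s\le uS}p_s^*\to\int_0^u2\sin^2(\pi t)\,dt$ for $0\le u\le1$. Both the block-exchangeable and AR(1) structures have $M>0$.
\end{enumerate}
\end{theorem}

\noindent The allocation $\bp^\circ$ depends on neither the correlations nor the window, yet its efficiency is $1-O(S^{-3})$. Under (ii), this holds even against designs with arbitrary cluster sizes. In the block-exchangeable case, \eqref{exp} gives the minimum variance as
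\begin{equation}\label{expBE}
\Var(\hat\theta)=\frac{nv(1-\psi)}{KR_0R_1}\left[1+\frac{\pi^2R_0R_1\{1+(n-1)\psi\}}{(1-\psi)S^2}+O(S^{-3})\right].
\end{equation}

\section{Numerical Illustration}

The first cost scenario of Pain and Singh is a basic SCD with $S=8$, $K=30$, $v=0.0975$ and $\psi=0.1641$. Theorem~\ref{th:basic} gives $\ell_8=1.3692$ and $(p_1^*,\dots,p_4^*)=(0.056,0.107,0.154,0.182)$. The variance is $0.006093$, which matches their numerical optimum. Equal allocation gives $0.00637$. The optimum is $12\%$ above its limit for large $S$, whereas the $S^{-2}$ term in \eqref{expBE} is $21\%$. The exact formula should therefore be used for short trials.

Their PROMPT example has $S=5$ and $K=77$, with $v=0.0804$ and $\psi=0.5928$ in its first scenario. Formula \eqref{five} gives $(p_1^*,p_2^*,p_3^*)=(0.181,0.205,0.227)$ and variance $0.001393$, against $0.001400$ for equal allocation. Here $\psi_B=0.97$ and $\psi_W=0.34$, so the MMD puts its largest clusters in the middle sequence.

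\section{Discussion}

For the basic staircase, the equal-size allocation problem is solved for every $S$, and the MMD exists and is unique whenever $B\succ0$. For general windows, the optimal allocation in a long trial tapers towards both ends. This contrasts with the complete stepped wedge, where the end sequences receive the most clusters.

Some questions remain. For block-exchangeable correlation with $2<n<S$, and for AR(1) correlation with $n>2$, we have proved uniqueness of the optimal sizes but not of the proportions. Proposition~\ref{pr:sharp}(a) shows that a proof would need more than persymmetry. For $n>2$ we do not claim that an optimum uses every sequence. The remainder in \eqref{exp} depends on the window and the covariance, and we have not treated rounding to whole clusters.

\begin{thebibliography}{99}
\bibitem{B} Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
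\bibitem{CF} Cook, D. and Fedorov, V. (1995). Constrained optimization of experimental design. \emph{Statistics} 26, 129--178.
\bibitem{E} Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.
\bibitem{G} Grantham, K. L., Forbes, A. B., Hooper, R. and Kasza, J. (2024). The staircase cluster randomised trial design: a pragmatic alternative to the stepped wedge. \emph{Stat. Methods Med. Res.} 33, 24--41.
\bibitem{HG} Hooper, R. and Girling, A. (2026). Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637.
\bibitem{H} Huber, P. J. (1974). Fisher information and spline interpolation. \emph{Ann. Statist.} 2, 1029--1033.
\bibitem{L} Lawrie, J., Carlin, J. B. and Forbes, A. B. (2015). Optimal stepped wedge designs. \emph{Statist. Probab. Lett.} 99, 210--214.
\bibitem{LTP} Li, F., Turner, E. L. and Preisser, J. S. (2018). Optimal allocation of clusters in cohort stepped wedge designs. \emph{Statist. Probab. Lett.} 137, 257--263.
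\bibitem{PS} Pain, S. and Singh, S. P. (2026). Optimal cohort staircase designs. arXiv:2609.13740.
\bibitem{S} Sagnol, G. (2011). Computing optimal designs of multiresponse experiments reduces to second-order cone programming. \emph{J. Statist. Plann. Inference} 141, 1684--1708.
\bibitem{W} Watson, S. I., Girling, A. and Hemming, K. (2023). Optimal study designs for cluster randomised trials: an overview of methods and results. \emph{Stat. Methods Med. Res.} 32, 2135--2157.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\noindent Throughout, $\|a\|_C=(a^\top Ca)^{1/2}$, and $|a|$ is the Euclidean norm.

\section{Equivalence theorem}\label{s:eq}

Let $l_i\ge0$ be the eigenvalues of $W^{-1/2}BW^{-1/2}$. Then
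\[
z^\top V(m)^{-1}z=\sum_i\tilde z_i^2\,\frac{m}{1+l_im},
\]
where $\tilde z$ is an invertible linear image of $z$. Hence $\delta_s(x,\cdot)$ is concave. Its second derivative is negative if $B\succ0$ and $X\ne Z_sx$. Differentiation gives its tangent at $m_s$ as
\begin{equation}\label{tan}
m\ \longmapsto\ \|g_s\|_B^2+m\,\|g_s\|_W^2/m_s^2 .
\end{equation}

To \emph{pool} a mixed design is to replace the sizes within each sequence by their mean. By concavity, pooling does not reduce the information. Also $f(\xi)$ is concave in $\xi$, being a minimum of linear functions. If a design in $\Omega_{\bar m}$ is not an MMD, averaging it with a better design and pooling gives a better design in $\Omega_{\bar m}$. So an optimum over $\Omega_{\bar m}$ is an MMD.

\begin{proof}[Proof of Theorem~\ref{th:eq}]
Pooling shows that (a) and (b) are equivalent. Integrating (c) against any mixed design gives (b).

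Assume (b), and call the design $\xi^*$. For any mixed $\xi$, the fit $x_\varepsilon$ of $(1-\varepsilon)\xi^*+\varepsilon\xi$ tends to $x$ as $\varepsilon\downarrow0$, because $\xi^*$ is covering. Optimality gives
\[
f\ge(1-\varepsilon)f+\varepsilon\int\delta_s(x_\varepsilon,m)\,d\xi ,
\]
and so $\int\delta_s(x,m)\,d\xi\le f$. One-point designs give (c) at $m=\bar m$. Two-point designs give
\[
\frac{\delta_{s'}(x,m')-f}{m'-\bar m}\le\frac{f-\delta_s(x,m)}{\bar m-m}\qquad(m<\bar m<m')
\]
for all $s,s'$. Taking $\lambda$ to be the supremum of the left side proves (c).

Under (c), any optimal mixed design $\xi$ satisfies $f=f(\xi)\le\int\delta_s(x,m)\,d\xi\le f$. Therefore
\begin{equation}\label{slack}
x\text{ is a fit for }\xi,\text{ and equality holds in (c) on the support of }\xi .
\end{equation}
In particular, the line in (c) is the tangent \eqref{tan} whenever $p_s>0$, which gives (d). Conversely, (d) says that the $S$ tangents coincide. The common line lies above every $\delta_s(x,\cdot)$, and its value at $\bar m$ is $\sum_sp_s\delta_s(x,m_s)=f$. This is (c).
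\end{proof}

\section{Existence, symmetry and uniqueness of the MMD}\label{s:ex}

This section proves Theorem~\ref{th:ex}.

\paragraph{Existence.}
Let $\bar Y_s$ be the average of the cluster mean vectors in sequence $s$. The estimator $\sum_sa_s^\top\bar Y_s$ is unbiased for $\theta$ exactly when $a=(a_1,\dots,a_S)$ lies in
\[
\mathcal U=\Bigl\{a:\ \sum_sZ_s^\top a_s=0,\ \ \sum_sX^\top a_s=1\Bigr\}.
\]
This set is nonempty: compare sequences 1 and 2 in period $R_0+1$. By the Gauss--Markov theorem, $1/f(\bp,\bmm)$ is the minimum of
\[
\sum_{s:\,p_s>0}\Bigl(\frac{\|a_s\|_B^2}{p_s}+\frac{\|a_s\|_W^2}{p_sm_s}\Bigr)
\]
over those $a\in\mathcal U$ that vanish on unused sequences. Put $L_C(a)=\sum_s\|a_s\|_C$. By the Cauchy--Schwarz inequality, the displayed sum is at least
\[
\Phi(a)=L_B(a)^2+L_W(a)^2/\bar m,
\]
with equality exactly when
\begin{equation}\label{elf}
p_s=\|a_s\|_B/L_B(a),\qquad p_sm_s=\bar m\,\|a_s\|_W/L_W(a).
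\end{equation}
The function $\Phi$ is convex and coercive, so it has a minimiser on $\mathcal U$. Since $B,W\succ0$, the two right sides in \eqref{elf} vanish together and define a design. The MMDs are thus exactly the designs \eqref{elf} arising from minimisers of $\Phi$.

For the EOD, replace $(B,W)$ by $(V/2,\bar mV/2)$, where $V=V(\bar m)$. This leaves $V(\bar m)$ unchanged, makes $\Phi=L_V^2$, and forces $m_s=\bar m$ in \eqref{elf}. The MMDs of this auxiliary model are therefore exactly the EODs, and the arguments below apply to them too.

\paragraph{Strict monotonicity and covering.}
Let $f_S$ be the optimal information. Then $0=f_1<f_2\le f_3\le\cdots$. Deleting an unobserved period turns a design with $S$ sequences into one with $S-1$ sequences and the same information. So $f_{S-1}<f_S$ implies that every MMD with $S$ sequences is covering.

Suppose that $f_{S-1}<f_S=f_{S+1}$. Let $\xi$ be an MMD with $S$ sequences, and let $x$ be its unique fit. Both $\xi$ and its translate by one period are optimal for $S+1$ sequences, and their pooled average is a covering MMD. By \eqref{slack}, its fit $\tilde x$ is a fit for both. Hence
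\[
(\tilde x_1,\dots,\tilde x_T)=x^\top=(\tilde x_2,\dots,\tilde x_{T+1}),
\]
so $x$ is constant.

All the residuals $X-Z_sx$ now equal one nonzero vector. The functions $\delta_s(x,\cdot)$ coincide and are strictly concave, so they touch the line in Theorem~\ref{th:eq}(c) at one common size. Thus $g_s=g\ne0$ on the support of $\xi$. Equation \eqref{normal} then says that the polynomials with coefficient vectors $\bp$ and $g$ have product zero, which is impossible. By induction, $f_S$ is strictly increasing.

\paragraph{Uniqueness of the sizes, and symmetry.}
Take $x$ and $\lambda$ from one MMD. By \eqref{slack} and \eqref{tan}, every MMD has fit $x$ and satisfies
\begin{equation}\label{norms}
\|g_s\|_B^2=f-\lambda\bar m,\qquad \|g_s\|_W^2=\lambda m_s^2\qquad\text{whenever }p_s>0 .
\end{equation}
Since $f>0$, some such $g_s$ is nonzero. Hence $\lambda>0$, and all of them are nonzero. So $m_s$ is the unique maximiser of the strictly concave function $\delta_s(x,m)-\lambda m$. This completes (i).

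For (ii) we use the reversal invariance noted by Pain and Singh. In a balanced SCD,
\begin{equation}\label{rev}
X-Z_{S+1-s}(\one-Jx)=-J(X-Z_sx).
\end{equation}
Under persymmetry, the reversal of an MMD is therefore an MMD. By (i), the two have the same sizes on their common support. Their average is a symmetric MMD.

\paragraph{Uniqueness for the basic SCD.}
Here $\mathcal U$ consists of the vectors
\begin{equation}\label{w}
a_s=(-w_{s-1},w_s)^\top,\qquad w_0=w_S=0,\qquad\sum_sw_s=1 .
\end{equation}
Suppose a minimiser had $w_j=0$ for some $1\le j<S$. Replacing $a_j$ and $a_{j+1}$ by their sum gives an element of $\mathcal U$ for $S-1$ sequences. By the triangle inequality this does not increase $\Phi$, contrary to (i). So all these $w_j$ are nonzero, and every $p_s$ is positive.

If $a$ and $a'$ are two minimisers, the triangle inequality for $L_W(a+a')$ must be an equality, since otherwise their midpoint would be better. Hence $a_s'=t_sa_s$ with $t_s>0$. As $w_s\ne0$, we get $t_s=t_{s+1}$, and the normalisation gives $a'=a$.

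\paragraph{Uniqueness for block-exchangeable correlation with $S\le n$.}
Write $B=b_0I+b_1\one\one^\top$ and $W=d_0I+d_1\one\one^\top$, where $b_0,b_1,d_0>0$ and $d_1\ge0$. By averaging, choose an MMD whose support $\mathcal S$ contains that of every other MMD. It is covering, so $1,S\in\mathcal S$. Put $u_s=\one^\top(X-Z_sx)$ for all $s$. For $s\in\mathcal S$, put
\[
\eta_s=(b_1+d_1/m_s)\,\one^\top g_s,\qquad \tilde p_s=p_s/(b_0+d_0/m_s),
\]
and set $\tilde p_s=0$ otherwise. Then $X-Z_sx=(b_0+d_0/m_s)g_s+\eta_s\one$, so \eqref{normal} reads
\begin{equation}\label{lin}
\sum_{s\in\mathcal S:\ t\in I_s}\tilde p_s\,(X_{st}-x_t-\eta_s)=0\qquad(1\le t\le T).
\end{equation}

\emph{Step 1: $\eta_s$ is an increasing function of $u_s$.} Let $\zeta_s=\one^\top g_s/|g_s|$. By \eqref{norms},
\[
F_s:=\one^\top g_s=\frac{\sqrt{f-\lambda\bar m}\ \zeta_s}{\sqrt{b_0+b_1\zeta_s^2}},\qquad
G_s:=\frac{\one^\top g_s}{m_s}=\frac{\sqrt\lambda\ \zeta_s}{\sqrt{d_0+d_1\zeta_s^2}} .
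\]
Both increase strictly with $\zeta_s$. So do $\eta_s=b_1F_s+d_1G_s$ and $u_s-n\eta_s=b_0F_s+d_0G_s$. Linear interpolation between these finitely many points gives a strictly increasing $\Gamma:\mathbb R\to\mathbb R$, with Lipschitz constant below $1/n$, such that $\eta_s=\Gamma(u_s)$ on $\mathcal S$.

\emph{Step 2: $u_s$ decreases strictly along $\mathcal S$.} Let $E_t$ denote the $\tilde p$-weighted mean over the sequences observed in period $t$, and let $\bar X_t$ be this mean of $X_{st}$. By \eqref{lin}, $x_t=\bar X_t-E_t\Gamma(u)$. Thus $u$ is the fixed point of the map
\[
(\mathcal Tz)_s=R_1-\sum_{t\in I_s}\{\bar X_t-E_t\Gamma(z)\},
\]
which is a contraction of $\mathbb R^S$ in the maximum norm. With $h_s=\bar X_{s+n}-\bar X_s$,
\[
(\mathcal Tz)_s-(\mathcal Tz)_{s+1}=h_s+E_s\Gamma(z)-E_{s+n}\Gamma(z).
\]
We have $\bar X_s=0$ for $s\le R_0$. Because $S\le n$, we also have $\bar X_{s+n}=1$ for $s\ge R_0$. Hence every $h_s\ge0$. The mean $E_s$ involves only sequences up to $s$, and $E_{s+n}$ only later ones. So $\mathcal T$ preserves nonincreasing vectors. Its fixed point is therefore nonincreasing, and $u_s-u_{s+1}\ge h_s$.

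Now let $s<s'$ lie in $\mathcal S$. If $s\ge R_0$, then $h_s>0$, since sequence $s$ starts under control. If $s'\le R_0$, then $h_{s'-1}>0$, since sequence $s'$ ends under treatment. Otherwise $s<R_0<s'$ and $h_{R_0}=1$. In each case $u_s>u_{s'}$. By Step 1, $\eta_s$ and $u_s-n\eta_s$ also decrease strictly along $\mathcal S$.

\emph{Step 3: the weights are determined.} Any other MMD has the same fit and sizes, so its weights $\tilde p'$ also solve \eqref{lin}. Take $s\in\mathcal S$ with $1<s\le R_0$. Equation $t=s$ involves only sequences up to $s$, including sequence 1. The coefficient of sequence $s$ is $E_s\eta-\eta_s>0$. By induction, $\tilde p'=c\,\tilde p$ on the block $s\le R_0$, for some $c$.

Similarly, take $s\in\mathcal S$ with $R_0<s<S$. Equation $t=s+n-1$ involves only sequences from $s$ onwards, including sequence $S$, and all are under treatment. The coefficient of sequence $s$ is $E_t\eta-\eta_s<0$. So $\tilde p'=c'\tilde p$ on the block $s>R_0$, for some $c'$.

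If both blocks are nonempty and $c\ne c'$, the restriction of $\tilde p$ to each block solves \eqref{lin}. Summing over $t$ gives $\sum\tilde p_s(u_s-n\eta_s)=0$ on each block. This is impossible, as $u_s-n\eta_s$ decreases strictly along $\mathcal S$. Hence $\tilde p'$ is proportional to $\tilde p$, and the two designs coincide. \qed

\section{Failure of symmetry and of existence}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
(a) Take
\[
V=\begin{pmatrix}27&18&21&22\\18&27&6&21\\21&6&27&18\\22&21&18&27\end{pmatrix},\qquad
W=\bar m\bigl(I+\tfrac72\one\one^\top\bigr),\qquad B=V-W/\bar m .
\]
On symmetric and antisymmetric vectors, $B$ acts as $\left(\begin{smallmatrix}41&32\\32&25\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}4&-3\\-3&20\end{smallmatrix}\right)$ respectively, so $B\succ0$. It has constant diagonal and positive entries, so it has the form \eqref{V} for small $\sigma_\delta^2>0$.

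With $m_s=\bar m$ and $x=(-7,-2,3,6,9,14,19)^\top/12$, the vectors $72g_1,\dots,72g_4$ are
\[
(0,0,2,0)^\top,\quad(0,-3,0,3)^\top,\quad(-3,0,3,0)^\top,\quad(0,-2,0,0)^\top .
\]
Equation \eqref{normal} holds for $\bp=(\frac38,\,t,\,\frac14-t,\,\frac38)$ with any $0<t<\frac14$. Each displayed vector has squared $V$-norm $108$ and squared $W$-norm $18\bar m$. By Theorem~\ref{th:eq}(d), all these designs are MMDs.

(b) Suppose a minimiser exists in $\Omega_{\bar m}$. Averaging it with its reversal and pooling gives a symmetric MMD in $\Omega_{\bar m}$. By \eqref{rev}, its unique fit satisfies $x=\one-Jx$, so the residual of the middle sequence sums to zero. Since $\one$ is an eigenvector of $V(m)$, that sequence has $g_s^\top Bg_s=0$.

By Theorem~\ref{th:eq}(d), $\one^\top g_s=0$ for every $s$. Hence every residual sums to zero, and $g_s=m_s(X-Z_sx)/\sigma_\epsilon^2$. Comparing the sums for $s=1$ and $s=2$ gives $x_1=x_{n+1}$. But \eqref{normal} now makes $x_t$ a mean of the $X_{st}$ with positive weights. So $x_1=0<x_{n+1}$, a contradiction.
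\end{proof}

\section{Derivation of the exact results for the basic staircase design}

\begin{proof}[Proof of Theorem~\ref{th:basic}]
For $0\le\phi\le\pi-\gamma$,
\[
\cos\phi-\cos(\phi+\gamma)=2\kappa\sin(\phi+\gamma/2)\le2\kappa\le\ell .
\]
So one step of \eqref{rec} maps $\phi$ into $[\phi,\pi-\gamma]$. The step is continuous and nondecreasing in both $\phi$ and $\ell$. Hence $G(\ell)=1+\cos\phi_{S-1}(\ell)-\ell$ is continuous and strictly decreasing, with $G(2)\le0$. At $\ell=2\kappa$ the angle $(\pi-\gamma)/2$ is a fixed point and bounds every $\phi_s$, so $G(2\kappa)\ge1-\kappa>0$. This gives the unique zero $\ell_S$.

At this zero, $\phi_{S-1}<\pi-\gamma$, since otherwise $\ell_S=1-\cos\gamma=2\kappa^2<2\kappa$. Also $\phi_2>0$, since $\ell_S>1-\cos\gamma$. Thus the truncation in \eqref{rec} has no effect, all factors in \eqref{popt} are positive, and
\begin{equation}\label{angles}
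\phi_S=\pi-\gamma,\qquad \cos\phi_s-\cos(\phi_{s+1}+\gamma)=\ell_S\quad(1\le s<S).
\end{equation}

For any $a$ of the form \eqref{w}, we have $\|a_s\|_V=\sqrt v\,|w_s-\mathrm e^{i\gamma}w_{s-1}|$. By \eqref{angles},
\[
\frac{L_V(a)}{\sqrt v}\ \ge\ \sum_{s=1}^S\operatorname{Re}\bigl\{\mathrm e^{i\phi_s}(w_s-\mathrm e^{i\gamma}w_{s-1})\bigr\}
=\sum_{s=1}^{S-1}w_s\{\cos\phi_s-\cos(\phi_{s+1}+\gamma)\}=\ell_S .
\]
Take $w_s=c\,p_s^*\sin(\phi_s+\gamma)$, with $c>0$ chosen so that $\sum w_s=1$. Then $w_S=0$, and \eqref{popt} gives $w_{s-1}=c\,p_s^*\sin\phi_s$. Consequently
\[
\mathrm e^{i\phi_s}(w_s-\mathrm e^{i\gamma}w_{s-1})=c\,p_s^*\sin\gamma>0 .
\]
So the bound is attained, and $\|a_s\|_V$ is proportional to $p_s^*$. Equation \eqref{elf} proves \eqref{popt}, and Theorem~\ref{th:ex} gives uniqueness.

The angles $\pi-\gamma-\phi_{S+1-s}$ also start at zero and satisfy \eqref{angles}, so they equal $\phi_s$. For $S\ge3$ this gives $\phi_2\le(\pi-\gamma)/2$. Thus $p_2^*/p_1^*=\sin\gamma/\sin\phi_2\ge1$ exactly when $\phi_2\le\gamma$. Since $\ell_S=1-\cos(\phi_2+\gamma)$, this is the condition $\ell_S\le1-\cos2\gamma=2(1-\psi^2)$.
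\end{proof}

\paragraph{Five sequences.}
Here $\phi_3=(\pi-\gamma)/2$, so \eqref{angles} gives $\cos(\phi_2+\gamma)=1-\ell_5$ and $\cos\phi_2=\ell_5-\kappa$. Adding these equations yields
\[
\cos(\phi_2+\gamma/2)=\frac{\cos(\gamma/2)}{2(1+\kappa)},\qquad \sin(\phi_2+\gamma/2)=\frac{Q}{2(1+\kappa)} .
\]
Subtracting them then gives $\ell_5$. Finally, $\sin\phi_2$ and $\sin(\phi_2+\gamma)$ equal $(Q\mp\kappa)\cos(\gamma/2)/\{2(1+\kappa)\}$ respectively. Substitution in \eqref{popt} gives \eqref{five}.

\begin{proof}[Proof of Proposition~\ref{pr:sizes}]
Let $w$ be the unique minimiser of $\Phi$ in \eqref{w}. By uniqueness, $w_s=w_{S-s}$. The off-diagonal entries of $B$ and $W$ are nonnegative. So if some $w_s$ were negative, taking absolute values and renormalising would reduce $\Phi$. With Section~\ref{s:ex}, this shows that $w_1,\dots,w_{S-1}>0$.

Put $\rho_s=w_{s-1}/w_s$ for $s<S$. With $L_B$ and $L_W$ fixed at their optimal values, let
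\[
N(\rho)=L_B\|(-\rho,1)^\top\|_B+\bar m^{-1}L_W\|(-\rho,1)^\top\|_W .
\]
Stationarity in $w_s$ says that $N(\rho_s)-\rho_sN'(\rho_s)+N'(\rho_{s+1})$ is constant for $1\le s\le S-2$. Since $N''>0$, the function $N'$ increases strictly and $N-\rho N'$ decreases strictly on $[0,\infty)$. Starting from $\rho_1=0<\rho_2$, induction shows that $\rho_s$ increases strictly.

Symmetry gives $\rho_{S+1-s}=1/\rho_s$ for $1<s<S$, so $\rho_s\le1$ for $s\le\lceil S/2\rceil$. On this range $z_s=2\rho_s/(1+\rho_s^2)$ increases strictly. By \eqref{elf}, $m_s^2$ is proportional to $(1-\psi_Wz_s)/(1-\psi_Bz_s)$, and the claim follows.
\end{proof}

\section{Derivation of the sine-squared law}

This section proves Theorem~\ref{th:sine}. Note that $\sum_jq_j=0$. For equal sizes, putting $x=\mu\one+y$ in \eqref{f} gives
\begin{equation}\label{loss}
f_\infty-f(\bp)=\max_y\sum_sp_s\bigl\{2q^\top Z_sy-\|Z_sy\|_{V^{-1}}^2\bigr\}.
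\end{equation}

\paragraph{Equal allocation.}
Let $q_j$ be the first nonzero entry of $q$, and restrict $y$ to period $j+1$. The sum in \eqref{loss} is then at least $\{2q_jy_{j+1}-y_{j+1}^2\operatorname{tr}V^{-1}\}/S$. So the loss is at least $q_j^2/(S\operatorname{tr}V^{-1})$.

\paragraph{Lower bound for the information of $\bp^\circ$.}
Let $\omega=\pi/(S+1)$. Put $P(t)=2\sin^2(\omega t)/(S+1)$ on $[0,S+1]$, and $P(t)=0$ elsewhere. Then $P'$ is Lipschitz on $\mathbb R$ with constant $O(S^{-3})$, and $P'''=O(S^{-4})$ on $(0,S+1)$. Let $\nu=(\nu_0,\dots,\nu_{n-1})^\top=V^{-1}\one/k$, whose entries sum to one, and define
\[
\varepsilon_t=\sum_{j=0}^{n-1}\{q_jP(t-j)+M\nu_jP'(t-j)\}.
\]
In the Taylor expansion about $t$, the terms in $P(t)$ and $P'(t)$ cancel. Hence $\varepsilon_t=O(S^{-3})$ for all $t$. For $n\le t\le S$ we have, more precisely, $\varepsilon_t=c_0P''(t)+O(S^{-4})$, where $c_0=\frac12\sum j^2q_j-M\sum j\nu_j$.

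Put $z_s=(\varepsilon_s,0,\dots,0)^\top$ for $s<S$, and $z_S=(\varepsilon_S,\dots,\varepsilon_T)^\top$. Let $r_s=z_s-MP'(s)\nu$. Both $P$ and $P'$ vanish at integers outside $\{1,\dots,S\}$, so $\sum_sZ_s^\top r_s=\sum_sp_s^\circ Z_s^\top q$. Substitute this into \eqref{loss} and maximise each summand separately:
\[
f_\infty-f(\bp^\circ)\le\sum_s\frac{\|r_s\|_V^2}{P(s)}
=\frac{M^2}{k}\sum_s\frac{P'(s)^2}{P(s)}-\frac{2M}{k}\sum_s\frac{P'(s)}{P(s)}\one^\top z_s+\sum_s\frac{\|z_s\|_V^2}{P(s)} .
\]
The first sum on the right equals $4\omega^2(S-1)/(S+1)$. The third is $O(S^{-3})$, because $\sum_s1/P(s)=O(S^3)$. In the second, $|P'(s)/P(s)|=2\omega|\cot\omega s|\le2$, so it equals $c_0\sum_sP'(s)P''(s)/P(s)+O(S^{-3})$. This last sum vanishes, since its terms change sign under $s\mapsto S+1-s$. Therefore $f(\bp^\circ)$ is at least \eqref{exp}.

\paragraph{A common bound for the EOD and the MMD.}
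For $z\in\mathbb R^n$, define $H(z)=\|e-z\|_{V^{-1}}^2$ in case (i). In case (ii), define
\[
H(z)=\sup_{m>0}\bigl\{\|e-z\|_{V(m)^{-1}}^2-\lambda_0(m-\bar m)\bigr\},\qquad\lambda_0=\|q\|_W^2/\bar m^2 .
\]
By \eqref{f} and $\sum p_sm_s=\bar m$, every design allowed in the respective case satisfies
\begin{equation}\label{dual}
f\le\max_sH(Z_sy)\qquad\text{for all }y\in\mathbb R^T .
\end{equation}
In both cases $H$ is smooth near zero, with
\begin{equation}\label{Hprop}
\nabla H(0)=-2q,\qquad H(t\one)=f_\infty+kt^2+O(t^4).
\end{equation}

This is immediate in case (i). In case (ii), the expression in braces is concave in $m$. At $z=0$ it is stationary at $\bar m$, with negative second derivative. The implicit function theorem gives a smooth maximiser $m(z)$ near zero, and hence smoothness of $H$ and the stated gradient.

Under either hypothesis of (ii), $\mu=R_1/n$ and $\one^\top V(m)^{-1}e=0$ for all $m$. So $H(t\one)$ is even in $t$. It lies between $f_\infty+kt^2$ and $f_\infty+t^2\,\one^\top V(m(t\one))^{-1}\one$. Together with smoothness, this proves \eqref{Hprop}.

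\paragraph{Upper bound for the optimal information.}
If $M=0$, take $y=0$ in \eqref{dual}. Otherwise put $A=2M/k$ and $\tau=(0,1,\dots,n-1)^\top$, and define $c_1$ by
\[
kA^2c_1=A^2\tau^\top\nabla^2H(0)\one-2A\sum_jj^2q_j .
\]
Let $C\ge1$ be a constant to be chosen below. Take $u_0>0$ so small that $(|c_1|+C)u_0\le1/4$ and the cube $\max_j|z_j|\le|A|u_0$ lies in a fixed compact neighbourhood of zero on which $H$ is smooth. Now set
\[
\omega=\frac{\pi}{T+2/u_0+2Cu_0},
\]
which is at most $u_0$ for large $S$. Let $u(t)$ solve
\begin{equation}\label{ode}
u'=h(1+c_1u+Ch),\qquad h=\omega^2+u^2,\qquad u(1)=-u_0 .
\end{equation}
For $|u|\le u_0$ we have $|c_1u+Ch|\le1/4$ and $C\sqrt h\le1$. Since $1/(1+z)\ge1-z$, the time taken to reach $u_0$ is at least
\[
\int_{-u_0}^{u_0}\frac{1-c_1u-Ch}{h}\,du=\frac2\omega\arctan\frac{u_0}\omega-2Cu_0\ \ge\ \frac\pi\omega-\frac2{u_0}-2Cu_0=T .
\]
So $|u|\le u_0$ on $[1,T]$. We take $y_t=Au(t)$.

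In the following estimates the implied constants do not depend on $C$, $u_0$ or $S$. Write the right side of \eqref{ode} as $F(u)$. Since $|u|\le\sqrt h$ and $C\sqrt h\le1$, we have $F=h+O(h^{3/2})$, $F'=2u+O(h)$ and $F''=O(1)$. Hence
\[
u''=F'F=2uh+O(h^2),\qquad u'''=F''F^2+F'^2F=O(h^2).
\]
Also $|h'|\le2h$, so $h$ changes by a bounded factor across a window. With $u$, $u'$ and $h$ evaluated at $s$, Taylor's theorem gives
\[
Z_sy=Au\one+\Delta,\qquad \Delta_j=A(ju'+j^2uh)+O(h^2)=O(h).
\]
Expand $H$ about $Au\one$, using \eqref{Hprop} and $\nabla H(Au\one)=-2q+Au\nabla^2H(0)\one+O(h)$:
\begin{align*}
H(Z_sy)&=f_\infty+kA^2u^2-2AMu'+kA^2c_1uh+O(h^2)\\
&=f_\infty-kA^2\omega^2-kA^2Ch^2+O(h^2).
\end{align*}
The second line uses $2AM=kA^2$ and \eqref{ode}. Choose $C$ so that $kA^2C$ exceeds the implied constant. Then \eqref{dual} gives $f\le f_\infty-4M^2\omega^2/k$. Since $\omega=\pi/S+O(S^{-2})$, this matches the lower bound and proves (i) and (ii).

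\paragraph{The limiting allocation.}
Let $M\ne0$, and let $\Pi$ be a weak subsequential limit of the distributions with mass $p_s^*$ at $s/S$. For $\chi\in C^2(\mathbb R)$, take $y_t=A\chi(t/S)/S$ in \eqref{loss}. This gives
\[
S^2\{f_\infty-f(\bp^*)\}\ge\frac{4M^2}k\sum_sp_s^*\,(\chi'-\chi^2)(s/S)-O(S^{-1}).
\]
By (i), $\int(\chi'-\chi^2)\,d\Pi\le\pi^2$. Taking $\chi(u)=\arctan\{N(u-u_1)\}$ and letting $N\to\infty$ shows that $\Pi$ has no atom at any $u_1\in[0,1]$.

Next let $\zeta$ be smooth with compact support in $(0,1)$. On $[0,1]$ take $\chi(u)=\alpha\tan\{\alpha(u-\frac12)\}+\varepsilon\zeta(u)$, with $0<\alpha<\pi$. The tangent term alone has $\chi'-\chi^2=\alpha^2$. Letting $\alpha\uparrow\pi$ therefore gives
\[
\varepsilon\int\{\zeta'+2\pi\cot(\pi u)\,\zeta\}\,d\Pi\le\varepsilon^2\int\zeta^2\,d\Pi\qquad\text{for all real }\varepsilon .
\]
Hence $\int(\zeta\sin^2\pi u)'\,\sin^{-2}(\pi u)\,d\Pi=0$ for every such $\zeta$. The measure $\sin^{-2}(\pi u)\,d\Pi$ thus has zero distributional derivative on $(0,1)$, so it is a multiple of Lebesgue measure. Every limit $\Pi$ therefore has density $2\sin^2\pi u$, which proves the convergence in (iii).

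\paragraph{The constant $M$.}
Let $D$ be the $(n-1)\times n$ first-difference matrix. Its kernel is spanned by $\one$, so
\[
V^{-1}-V^{-1}\one\one^\top V^{-1}/k=D^\top(DVD^\top)^{-1}D .
\]
It follows that $M=\one^\top(DVD^\top)^{-1}DX$, where $DX$ is a coordinate vector. Under both correlation structures, $V_{ij}=v_{|i-j|}$ for a convex sequence $(v_d)$. The off-diagonal entries of $DVD^\top$ are then $2v_d-v_{d-1}-v_{d+1}\le0$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $M>0$.

In the block-exchangeable case $q=(X-R_1\one/n)/\{v(1-\psi)\}$, and so
\[
f_\infty=\frac{R_0R_1}{nv(1-\psi)},\qquad M=\frac{R_0R_1}{2v(1-\psi)},\qquad k=\frac{n}{v\{1+(n-1)\psi\}} .
\]
Substituting these in \eqref{exp} gives \eqref{expBE}. \qed

\end{document}
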